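# Coarse Preference Reporting under Vickrey's Schedule Cost: Exponential Efficiency and a Toll-Free Threshold at Twice Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator assigns passage times at a bottleneck to users who describe their preferred arrival times by choosing one of $M$ reports. For smooth, strictly convex schedule costs, Sakai and Kawase (2026) obtain an efficiency loss of $O(M^{-2})$ from equal time slots, and show that their mechanism needs a toll to elicit truthful reports. We determine how far both conclusions can be improved under Vickrey's piecewise linear cost. Users are nonatomic and minimize expected cost, the assignment window is fixed and fully used, and demand has a known unimodal Lipschitz density. Let $\rho>1$ be the ratio of demand to capacity at the time separating early from late arrivals. With tolls, the least loss of an exactly strategyproof mechanism is $\Theta(\rho^{-M})$. Without tolls and under uniform demand, it is $\Theta(1/M)$ if $\rho<2$, $\Theta(\log^2M/M^3)$ if $\rho=2$, and $\Theta((\rho/2)^{-M})$ if $\rho>2$. The lower bounds allow arbitrary reporting rules and lotteries over passage times. The upper bounds use time slots of unequal width.

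## 1. Introduction

### 1.1. Background and Motivation

A reservation system for a congested facility usually offers a short list of time slots. Sakai and Kawase (2026) study this interface in the bottleneck model. Their operator divides time into slots of width $\Delta$, serves the slots in order, and charges the shadow price of capacity. They bound the efficiency loss by $O(\Delta^2)$, and obtain the same bound on the misreporting gain under further conditions. When their toll is removed, the misreporting gain stays bounded away from zero.

These results concern one mechanism, and their assumptions exclude the piecewise linear schedule cost of Vickrey (1969), the standard specification in the field. We take that cost and optimize over mechanisms. We ask how small the loss can be with $M$ reports, and how the answer changes when tolls are prohibited.

### 1.2. Main Results

We use a nonatomic model with a fixed, fully used window and a known unimodal Lipschitz demand density. The *pivot* is the preferred time that separates early from late users in the dynamic system optimum (DSO). Let $\rho$ be the ratio of demand to capacity at the pivot. Let $\rho_{\min}$ be the least average of this ratio between the pivot and another preferred time. We assume $\rho_{\min}>1$.

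First, with tolls the optimal loss is $\Theta(\rho^{-M})$. Slots that widen geometrically away from the pivot attain it with exact strategyproofness. No mechanism does better, even with obedient users. Equal slots, in contrast, lose $\Omega(M^{-2})$ already under uniform demand.

Second, if $\rho_{\min}>2$, the optimal loss of a strategyproof mechanism without tolls is $\Theta((\rho/2)^{-M})$. Prohibiting tolls thus halves the base of the exponential. If $\rho_{\min}<2$, every toll-free mechanism has a loss or a misreporting gain of $\Omega(1/M)$.

Third, for uniform demand, where $\rho_{\min}=\rho$, we determine the optimal order at every load.

| Load | With tolls | Without tolls |
|---|---|---|
| $1<\rho<2$ | $\Theta(\rho^{-M})$ | $\Theta(1/M)$ |
| $\rho=2$ | $\Theta(2^{-M})$ | $\Theta(\log^2M/M^3)$ |
| $\rho>2$ | $\Theta(\rho^{-M})$ | $\Theta((\rho/2)^{-M})$ |

### 1.3. Related Work

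The bottleneck model is due to Vickrey (1969); see also Arnott et al. (1990). We take the coarse reporting problem and its two performance measures from Sakai and Kawase (2026), the closest earlier work. Like them, we use price-taking strategyproofness in the spirit of Azevedo and Budish (2019).

Quadratic losses are familiar in other models with finitely many messages, including priority service (Wilson 1989) and auctions with bounded communication (Blumrosen et al. 2007). Our tolled design uses the standard prices of that literature, which make boundary types indifferent. Without incentives, an assignment based on $M$ reports is a factored coupling in the sense of Forrow et al. (2019).

Hougaard et al. (2014) study assignment on a line with absolute-value costs and exact reports. That such costs admit many optimal assignments is well known, and we exploit it. Giving all users lotteries of equal shadow value is the pseudo-market idea of Hylland and Zeckhauser (1979); Tokarski (2026) studies when such markets maximize welfare. Screening by lotteries that combine very good and very bad outcomes appears in Ortoleva et al. (2021). Honarvar et al. (2026) study lottery screening with a kinked payoff similar to the one that arises here on each side of the pivot.

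To our knowledge, the exponential rates, the threshold at twice capacity, and the rate at the threshold are new.

### 1.4. Paper Organization

Section 2 states the model and Section 3 constructs the mechanisms. Sections 4 and 5 treat strategyproofness and efficiency. Section 6 gives an example, Section 7 discusses the results, and Section 8 concludes. The proofs are in the appendix.

## 2. Basic Assumptions

### 2.1. Network

A continuum of users of mass $N$ passes one bottleneck of capacity $\mu$. As in Sakai and Kawase (2026), the operator enforces passage times within a window $\mathcal T$ of length $T=N/\mu$. Capacity is fully used and no queue forms.

### 2.2. Users and Schedule Delay Cost

A user with private preferred time $\theta$ who arrives at time $t$ incurs the cost
$$c(\theta,t)=\beta(\theta-t)_++\gamma(t-\theta)_+,\qquad \beta,\gamma>0 .$$
Preferred times have a density $\nu$, known to the operator, whose support is an interval $\mathcal S=[\theta^-,\theta^+]$. The *pivot* is the $\gamma/(\beta+\gamma)$ quantile of $\nu$. We place it at time $0$ and set
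$$\mathcal T=[-a,b],\qquad a=\frac{\gamma T}{\beta+\gamma},\qquad b=\frac{\beta T}{\beta+\gamma},\qquad h=\beta a=\gamma b .$$
This is the usual DSO window. Define
$$\rho=\frac{\nu(0)}{\mu},\qquad \rho_{\min}=\inf_{\theta\in\mathcal S\setminus\{0\}}\frac1{\mu\theta}\int_0^\theta\nu\ \le\ \rho .$$

**Assumption 2.1.** The density $\nu$ is Lipschitz and unimodal (quasiconcave) on $\mathcal S$, and $\rho_{\min}>1$.

This assumption and the piecewise linear cost are in force throughout. The condition $\rho_{\min}>1$ is a strict form of binding capacity, and it places $\mathcal S$ in the interior of $\mathcal T$.

We choose units so that $N=\mu=\beta+\gamma=1$. Asymptotic statements concern $M\to\infty$, and implied constants depend only on $(\nu,\mu,\beta,\gamma)$.

## 3. The Slot-Based Mechanisms

### 3.1. Operational Rules

**Definition 3.1 (Mechanism).** A mechanism with $M$ reports consists of lotteries $\pi_1,\dots,\pi_M$ on $\mathcal T$, tolls $p_1,\dots,p_M$, and a possibly randomized rule prescribing a report for each type $\theta$. A user who reports $m$ pays $p_m$ and receives a time drawn from $\pi_m$. Under the prescribed reports, the assigned times must be uniformly distributed on $\mathcal T$. The mechanism is *toll-free* if all $p_m$ are zero.

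The types that send a given report need not form an interval. In our constructions they do, and we call these intervals *slots*.

### 3.2. Individual Costs and System Cost

The cost of report $m$ to type $\theta$ is $C(m;\theta)=\int c(\theta,t)\,d\pi_m(t)+p_m$. The *efficiency loss* is the total schedule delay cost under the prescribed reports, minus its minimum $J^*$ over all assignments with known types.

We work on one side of the pivot at a time. For a user on the late side, $\theta>0$, put
$$x=\theta/b,\qquad y=t_+/b,\qquad e(\theta,t)=b\,(x-y)_+,\qquad \sigma=b/h>1 .$$
On the early side, reverse time and replace $b$ by $a$. Thus $x$ and $y$ measure distance from the pivot, and $y=0$ for a time on the opposite side.

Let $F$ be the distribution function of $x$ among the users of a side, with support $[0,X]$. On $[0,X]$,
$$F(x)=\rho x+O(x^2),\qquad F(x)\ge\rho_{\min}x. \tag{1}$$
Moreover, $\rho_{\min}$ is the infimum of $F(x)/x$ over $(0,X]$ and over both sides.

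**Lemma 3.2 (Loss identity).** We have $c(\theta,t)=c(0,t)-c(0,\theta)+e(\theta,t)$. The efficiency loss equals the population mean of $e$.

*Proof.* See Appendix A.1.

A user therefore causes no loss as long as $y\ge x$, however large $y$ is.

Define the *index* of a lottery by $K_m=h^{-1}\int c(0,t)\,d\pi_m(t)$. Its population mean is $1/2$. The shadow price of capacity is $h-c(0,t)$, so lottery $m$ has shadow value $h(1-K_m)$.

### 3.3. Assignment with Tolls

On each side we use slots $[u_{k-1},u_k]$, where $0=u_0<u_1=w<\dots<u_n=X$ and $w$ is small. Write $D_k=F(u_k)$ and $d_k=D_k-D_{k-1}$.

**Design T.** Set $u_{k+1}=\min\{F(u_k),X\}$. Slot $k$ receives $y$ uniformly from $[D_{k-1},D_k]$. The tolls make every boundary type, including the pivot, indifferent between its two adjacent slots.

For $k\ge2$ we have $D_{k-1}\ge u_k$, so only the two central slots cause any loss.

### 3.4. Assignment without Tolls

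In the next two designs, each of the first $k_0$ slots on a side reserves an interval $G_k$ of values of $y$, called its *guard*. The guard makes the slot's lottery less attractive to users farther from the pivot. For $k>k_0$ we put $G_k=\emptyset$.

**Design A** (for $\rho_{\min}>2$). Set $u_{k+1}=\min\{F(u_k)/2,X\}$, $k_0=1$, and $G_1=[0,w]$.

**Design B** (for uniform demand with $\rho=2$). Here $F(x)=2x$ and $X=1/2$. Fix an integer $r\ge1600$, take $w\le1/(16r)$, and put $\kappa=rw/100$. The slots are as follows, in order.

1. The first slot is $[0,w]$, with $G_1=[0,w]$.
2. Cut $[w,1/16]$ at a geometric progression of ratio at most $1+\kappa$, using as few slots as possible. Replace the last slot, of width $\Delta$, by slots of widths $\Delta/2,\Delta/4,\dots,\Delta/2^j,\Delta/2^j$, where $j\ge1$ is least with $\Delta/2^j\le w$. Each slot of this step has the guard $G_k=[u_k,\,u_k+(u_k-u_{k-1})/2]$.
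3. Next come $r$ *ladder slots* of width $w$. The guard of each is its own upper half. The last of them is slot $k_0$.
4. Cut the remainder of $[0,1/2]$ into as few equal slots of width at most $\kappa/16$ as possible.

A guard from step 2 lies in the next slot, and the last such guard lies in the lower half of the first ladder slot. Hence the guards are ordered, have disjoint interiors, and lie in $[0,u_{k_0}]$. Also $|G_k|=d_k/4$ for $2\le k\le k_0$.

In both designs, define target indices $K_k$ by
$$g_k=\frac{\sigma}{d_k}\int_{G_k}(u_k-y)_+\,dy,\qquad \eta_0=\sum_i g_i(1-D_i),\qquad K_k=\frac12-\eta_0+\sum_{i<k}g_i. \tag{2}$$
In Design A,
$$\eta_0=\frac{\sigma w^2(1-F(w))}{2F(w)}=\Theta(w).$$
In Design B, $g_1=\sigma w/4$, each ladder slot has $g_k=\sigma w/16$, and the other $g_k$ vanish. Thus
$$\eta_0=\frac{\sigma w}{4}(1-2w)+\frac{\sigma w}{16}\sum_{i=1}^r\Big(\frac78-2iw\Big)=\Theta(rw).$$
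Both expressions are continuous in $w$. We therefore fix a small $\eta_0>0$ and choose $w$ separately on each side so that **both sides have the same $\eta_0$**.

**Lemma 3.3 (Filling the window).** In Designs A and B with $\eta_0$ sufficiently small, $[0,1]$ can be partitioned, up to endpoints, into finite unions of intervals $\Gamma_1,\dots,\Gamma_n$ such that
$$|\Gamma_k|=d_k,\qquad \frac1{d_k}\int_{\Gamma_k}y\,dy=K_k,\qquad G_k\subseteq\Gamma_k,\qquad \Gamma_k\setminus G_k\subseteq[u_k,1].$$

*Proof.* See Appendix A.2.

Slot $k$ receives $y$ uniformly from $\Gamma_k$.

**Design C** (for uniform demand with any $\rho>1$). Cut $\mathcal S$ into equal slots. With probability $1/\rho$, a user is served in a slightly shifted copy of its slot. Otherwise it is served in the remaining early or late margin of $\mathcal T$. This is a coarse version of random priority. Appendix A.3 specifies the shift and the margin lotteries.

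## 4. Strategyproofness Analysis

### 4.1. Exact Strategyproofness of the Designs

**Definition 4.1.** A mechanism is *$\varepsilon$-strategyproof* if $C(m;\theta)\le\min_jC(j;\theta)+\varepsilon$ whenever report $m$ is prescribed to type $\theta$ with positive probability. It is *strategyproof* if this holds with $\varepsilon=0$.

**Theorem 4.2.** On their stated domains, Designs T, A, B, and C are strategyproof.

*Proof.* See Appendix A.3.

In the toll-free designs, some users are indifferent among several reports. The results do not depend on these ties.

**Proposition 4.3 (Strict incentives).** Consider a strategyproof toll-free mechanism whose reports are slots, and let $\zeta\in(0,1)$. There is a toll-free mechanism with the same slots, and with loss larger by at most $\zeta$, in which every type interior to a slot strictly prefers that slot.

*Proof.* See Appendix A.4.

### 4.2. A Constraint on All Toll-Free Mechanisms

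Without tolls, a menu with few reports and small loss cannot offer a lottery of much more than average shadow value.

**Lemma 4.4 (Lower bound on the index).** Suppose a toll-free $\varepsilon$-strategyproof mechanism has at most $M$ reports and loss at most $L$, where $L>0$. Then every report satisfies
$$K_m\ge\frac12-\eta,\qquad \eta=\frac3h\Big(M\varepsilon+\sqrt{ML}\Big). \tag{3}$$

*Proof.* See Appendix A.5.

## 5. Efficiency Analysis

Let $L^*(M)$ be the infimum of the loss over strategyproof mechanisms with at most $M$ reports. Let $L^{\mathrm{NT}}(M)$ be the same infimum over those that are toll-free. For the theorems below, the upper bounds are proved in Appendix A.6 and the lower bounds in Appendices A.8–A.11.

### 5.1. The Optimal Rate with Tolls

**Theorem 5.1.** Under Assumption 2.1, $L^*(M)=\Theta(\rho^{-M})$. The lower bound holds for every mechanism with at most $M$ reports, strategyproof or not.

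**Proposition 5.2 (Equal slots).** Suppose demand is uniform and each user reports which of $M$ equal slots of $\mathcal S$ contains its type. Then every choice of lotteries has loss $\Omega(M^{-2})$.

*Proof.* See Appendix A.7.

### 5.2. The Optimal Rate without Tolls

**Theorem 5.3 (Threshold at twice capacity).** Let Assumption 2.1 hold.

(a) If $\rho_{\min}>2$, then $L^{\mathrm{NT}}(M)=\Theta((\rho/2)^{-M})$.

(b) If $\rho_{\min}<2$, every toll-free $\varepsilon$-strategyproof mechanism with at most $M$ reports and loss $L$ satisfies $\varepsilon+L=\Omega(1/M)$.

**Theorem 5.4 (Uniform demand).** If $\nu$ is uniform on $\mathcal S$, then for all $\beta,\gamma>0$,
$$L^{\mathrm{NT}}(M)=\begin{cases}\Theta(1/M),&1<\rho<2,\\[2pt] \Theta(\log^2M/M^3),&\rho=2,\\[2pt] \Theta((\rho/2)^{-M}),&\rho>2.\end{cases}$$

The intuition for the threshold is as follows. Efficiency requires times near the pivot to go to users near the pivot. By Lemma 4.4, the lotteries of these users must still have an index of about $1/2$ or more. Each unit of central capacity must then be bundled with about one unit or more from far away. This is possible only if central users outnumber central capacity by two to one.

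At $\rho=2$, the only slack is the quantity $\eta$ in (3). The endpoints of lossless slots can grow by a factor $1+O(\eta)$ per slot, so about $\eta^{-1}\log M$ slots are needed. Creating the slack costs about $\eta^2/M$. Taking $\eta$ of order $\log M/M$ gives the middle rate.

## 6. Numerical Example

Let $\beta=\gamma$, let preferred times be uniform on $[-64,64]$ minutes, and let $\mathcal T=[-256,256]$. Then $\rho=4$. Design A with six slots offers the following menu on the late side, and its mirror image on the early side.

| Reported slot | Arrival time is uniform on | Mean arrival time |
|---|---|---|
| $[0,16]$ | $[0,33]\cup[225,256]$ | 125 |
| $[16,32]$ | $[33,65]\cup[193,225]$ | 129 |
| $[32,64]$ | $[65,193]$ | 129 |

For $\theta\in[0,33]$, the expected schedule delay is $125-\theta+\theta^2/64$ under the first report and $129-\theta$ under the other two. These cross at the slot boundary $\theta=16$.

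We compare Designs A and T with equal slots served in order. In all three cases only the central slots cause a loss. If these slots are $w$ minutes wide, the loss on each side is $\beta\mu w^2/3$, and hence $L/J^*=(w/64)^2/18$. This formula gives the following relative losses.

| $M$ | Equal slots, truthful reports | Design A, no tolls | Design T, tolls |
|---|---|---|---|
| 6 | $6.2\times10^{-3}$ | $3.5\times10^{-3}$ | $2.2\times10^{-4}$ |
| 10 | $2.2\times10^{-3}$ | $2.2\times10^{-4}$ | $8.5\times10^{-7}$ |
| 14 | $1.1\times10^{-3}$ | $1.4\times10^{-5}$ | $3.3\times10^{-9}$ |

## 7. Discussion

### 7.1. Operational Implications

Under piecewise linear costs, reporting resolution is most valuable near the pivot. With tolls, a loss of $\ell$ requires $\log(1/\ell)/\log\rho+O(1)$ reports. Equal slots require $\Omega(\ell^{-1/2})$ under uniform demand.

The designs rely on knowing the demand distribution, and in particular the pivot. Their central slots are narrow, and the fluid model stops being informative once such a slot holds only a few vehicles. The toll-free lotteries are also widely dispersed, so it matters that users evaluate expected cost and must accept their assigned times.

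### 7.2. Role of Tolling

Our results do not contradict the theorems of Sakai and Kawase (2026), which assume differentiable and uniformly strictly convex costs. They show that under Vickrey's cost the value of a toll depends sharply on the load. When $\rho_{\min}>2$, prohibiting tolls multiplies the required number of reports by an asymptotically constant factor, $\log\rho/\log(\rho/2)$. When $\rho_{\min}<2$, it raises that number from $\Theta(\log(1/\ell))$ to $\Omega(1/\ell)$.

The constructions are stable under small changes in the cost. If the true cost is uniformly within $\zeta$ of a piecewise linear one, the same menus have misreporting gain at most $2\zeta$ and additional loss at most $2N\zeta$. Indeed, each expected individual cost changes by at most $\zeta$.

## 8. Conclusion

For Vickrey's schedule cost, we have determined the optimal order of the loss from coarse reporting with tolls under Assumption 2.1. Without tolls, we have determined it when $\rho_{\min}>2$, and at every load $\rho>1$ under uniform demand. For nonuniform demand with $\rho_{\min}\le2$, the optimal toll-free order remains open. We have not treated unknown demand, finite populations, or assignment outside the DSO window.

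## Appendix A. Proof Details

### A.1. Proof of Lemma 3.2

Let $\theta\ge0$, so that $c(0,\theta)=\gamma\theta$ and $e=(\theta-t_+)_+$. The identity follows from $\beta+\gamma=1$ in each of the cases $t\ge\theta$, $0\le t<\theta$, and $t<0$. The early side is symmetric.

The population means of $c(0,t)$ and $c(0,\theta)$ do not depend on the assignment, and $e\ge0$. The assignment $y=F(x)$ on each side fills the window, and it has $e=0$ by (1). ∎

### A.2. Proof of Lemma 3.3

Take $\eta_0\le1/16$ small enough that $D_{k_0}\le1/4$. Then all guards lie in $[0,1/4]$. Also $\sum_ig_i\le4\eta_0/3$, so $|K_k-1/2|\le1/16$ for all $k$.

*Step 1: Slack.* Put $\chi=\sum_ig_iD_i(1-D_i)>0$. By (2),
$$\sum_{j\le k}d_j\Big(\frac12-K_j\Big)=\sum_ig_i\min\{D_i,D_k\}\big(1-\max\{D_i,D_k\}\big)\ge\chi D_k(1-D_k). \tag{4}$$
For $k=n$, the equality gives $\sum_jd_jK_j=1/2$. We claim that
$$u_{k+1}<\big(\tfrac12+\chi\big)D_k\qquad(1\le k<n). \tag{5}$$
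In Design A this is immediate.

In Design B we have $u_{k+1}\le(1+\kappa)u_k$. For the ladder slots this uses $w\le\kappa/16$, which follows from $r\ge1600$. Each ladder slot has $g_i\ge w/16$ and $D_i\in[1/8,1/4]$. Hence $2\chi\ge7rw/512>\kappa$, and (5) follows from $D_k=2u_k$.

*Step 2: Construction.* Let $Y=[0,1]\setminus\bigcup_iG_i$. For $k=1,\dots,n$, let $\Gamma_k$ consist of $G_k$ and a subset of measure $d_k-|G_k|$ of the unused part of $Y$. Take one portion of this subset from the bottom of the unused part and the rest from its top. The mean of $\Gamma_k$ is continuous in the split, so it suffices to show that the two extreme splits bracket $K_k$.

Suppose $k\le k_0$. The first $k_0$ sets have total measure at most $1/4$, including all guards. So portions from the bottom lie in $[0,1/4]$, and portions from the top lie in $[3/4,1]$.

- Taking everything from the bottom gives a mean of at most $1/4$.
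- For $k\ge2$, taking everything from the top gives a mean of at least $\frac34\cdot\frac34=\frac9{16}$.
- For $k=1$, taking everything from the top gives $[0,w]\cup[1-(d_1-w),1]$. Since $d_1\ge2w$, its mean is at least $1/2>K_1$.

Suppose $k>k_0$. Then $K_k=\dots=K_n$. Since $\sum_jd_jK_j=1/2$, the whole unused set has mean $K_k$. Its lowest and highest portions of measure $d_k$ therefore bracket $K_k$.

*Step 3: Support.* Let $y_k$ be the supremum of the points taken from the bottom in the first $k$ steps, or $0$ if there are none. We show by induction that $y_k>u_{k+1}$ for $1\le k<n$.

The points taken from the top in these steps form an interval $[1-\tau,1]$. For $k\le k_0$, this holds because they lie in $[3/4,1]$. For $k>k_0$, it holds because all guards lie below $y_{k_0}$, by induction.

The rest of $\Gamma_1\cup\dots\cup\Gamma_k$ has measure $\ell=D_k-\tau$. It lies in $[0,\max\{y_k,u_{k+1}\}]$, and its first moment is at least $\ell^2/2$. Therefore
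$$\sum_{j\le k}d_j\Big(\frac12-K_j\Big)\le\frac{D_k}2-\frac{\ell^2}2-\tau+\frac{\tau^2}2=\Big(\ell-\frac{D_k}2\Big)(1-D_k).$$
By (4) and (5), $\ell>u_{k+1}$. This forces $y_k>u_{k+1}$.

All of $Y$ below $y_k$ has been used, so $\Gamma_{k+1}\setminus G_{k+1}\subseteq[u_{k+1},1]$. For the first slot, the inclusion holds because $G_1=[0,u_1]$. ∎

### A.3. Proof of Theorem 4.2

Write $U(I)$ for the uniform lottery on $I$. For an atomless lottery $\pi$, the derivative of $\int c(\theta,t)\,d\pi(t)$ in $\theta$ is $\pi(t<\theta)-\gamma$. Hence, if $I'$ lies to the right of $I$, the cost of $U(I')$ minus the cost of $U(I)$ is nonincreasing in $\theta$. We call this *single crossing*.

**Design T.** The assigned intervals are ordered like the slots, and the boundary types are indifferent. By single crossing, each step away from one's own slot weakly raises one's cost.

**Designs A and B.** By Lemma 3.2, a user at $x$ ranks reports by $h^{-1}[C(j;\theta)+c(0,\theta)]$. For slot $j$ on the user's own side, this equals
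$$W_j(x)=K_j+\frac\sigma{d_j}\int_{\Gamma_j}(x-y)_+\,dy .$$
For a slot on the opposite side with index $K$, it equals $K+\sigma x$.

Let $W(x)=W_k(x)$ for $x$ in slot $k$. By Lemma 3.3, $W_k=K_k$ on $[0,u_{k-1}]$, and $W_k(u_k)=K_k+g_k$, which equals $K_{k+1}$ for $k<n$. So $W$ is continuous and nondecreasing, has slope at most $\sigma$, and satisfies $W(0)=1/2-\eta_0$. There are three kinds of deviation.

*To the opposite side.* Both sides share $\eta_0$, so $K\ge W(0)$. Hence $K+\sigma x\ge W(x)$.

*Outward, with $x\le u_{j-1}$.* Here $W_j(x)=K_j=W(u_{j-1})\ge W(x)$.

*Inward, with $x\ge u_j$.* Since $W_j(u_j)=W(u_j)$, it suffices to show that $W_j'\ge W'$ almost everywhere beyond $u_j$. There, $W'(x)=0$ unless $x$ lies in the guard of a ladder slot $k>j$. In that case $W'(x)\le\sigma/4$. Moreover $G_j\subseteq[0,x]$ and $|G_j|\ge d_j/4$, so $W_j'(x)\ge\sigma/4$.

**Design C.** We first complete the definition. Here $\mathcal S=[-a/\rho,b/\rho]$. The cost of $U([0,1])$ minus that of $U([-1,0])$ equals $\gamma$ at $\theta=-1$ and $-\beta$ at $\theta=1$. Let $\xi\in(-1,1)$ be a zero of this difference.

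Cut $\mathcal S$ into $n$ slots $S_j$ of width $\Delta$, with $n$ large, and put $I_j=S_j-\xi\Delta$. By translation and scaling, each boundary type is indifferent between its two adjacent lotteries $U(I_j)$. By single crossing, $U(I_j)$ is the best of these lotteries for every type in $S_j$. Giving it to these types with probability $1/\rho$ exactly fills $I_j$.

The remaining margins are $R^-=[-a,\theta^--\xi\Delta]$ and $R^+=[\theta^+-\xi\Delta,b]$. Since $\beta a=\gamma b$, the type $\theta_0=-\xi\Delta/2$ is indifferent between $U(R^-)$ and $U(R^+)$. Split the slot containing $\theta_0$ at that point. Associate the types below $\theta_0$ with $R^-$ and the others with $R^+$.

The unserved mass of each group differs from the length of its margin by $O(\Delta)$, and the totals agree. A group that fits in its margin receives the uniform lottery on it. The other group receives the remaining capacity, which is a mixture of $U(R^-)$ and $U(R^+)$ with weight $O(\Delta)$ on the opposite margin. By single crossing, every type weakly prefers its own group's margin lottery.

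Each of the at most $n+1$ reports mixes its two components with the same weights, $1/\rho$ and $1-1/\rho$. The truthful report is best in both components, so it is best overall. ∎

### A.4. Proof of Proposition 4.3

Choose disjoint intervals in $\mathcal T$, with $I_1$ to the left of $\mathcal S$ and $I_2,I_3$ to its right. Put $\Phi=U(I_2)-U(I_1)$ and $\Psi=U(I_3)-U(I_2)$. On $\mathcal S$, the function $\int c(\theta,\cdot)\,d\Phi$ is affine with slope $-1$, and $\int c(\theta,\cdot)\,d\Psi$ is a nonzero constant.

Number the slots from left to right. Choose reals $\alpha_m$ so that consecutive signed measures $\Phi_m=m\Phi+\alpha_m\Psi$ have equal cost at the common boundary of their slots. Let $\bar\Phi$ be the population mean of the $\Phi_m$.

For small $\iota>0$, the measures $U(\mathcal T)+\iota(\Phi_m-\bar\Phi)$ are lotteries that fill the window. Under them, every interior type strictly prefers its own slot. Mix them into the given lotteries with weight $\zeta$. Since $0\le e\le1$, the loss rises by at most $\zeta$. ∎

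### A.5. Proof of Lemma 4.4

Put $E_m(\theta)=\int e(\theta,t)\,d\pi_m(t)$ and $V(\theta)=\min_m\{hK_m+E_m(\theta)\}$. The function $V$ is 1-Lipschitz and nondecreasing in $|\theta|$ on each side, with $V(0)=h\min_mK_m$. By Lemma 3.2, any report $m$ prescribed to $\theta$ satisfies
$$hK_m-\varepsilon\le V(\theta)\le hK_m+E_m(\theta). \tag{6}$$
Averaging the first inequality gives $\int V\nu\ge h/2-\varepsilon$.

Let $H(\theta)\le1$ be the mass of types beyond $\theta$ on the same side. We claim that $H\le\nu$ on $\mathcal S$. This is clear if $\nu(\theta)\ge\nu(0)>1$. Otherwise, unimodality gives $\nu\le\nu(\theta)$ beyond $\theta$, and the claim follows from $|\mathcal S|\le1$.

For $\zeta>0$, let $\mathcal G$ be the set of types with $V(\theta)\in\bigcup_m[hK_m-\varepsilon,\,hK_m+\zeta]$. Since $V$ is monotone on each side,
$$\int_{\mathcal G}|V'|\le2M(\varepsilon+\zeta).$$
By (6), a type outside $\mathcal G$ has $E_m(\theta)>\zeta$ for every prescribed report. Such types therefore have mass at most $L/\zeta$. Using $H\le1$ on $\mathcal G$ and $|V'|H\le\nu$ outside it,
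$$\frac h2-\varepsilon-V(0)\le\int(V-V(0))\,\nu=\int_{\mathcal S}|V'|H\le2M(\varepsilon+\zeta)+\frac L\zeta .$$
Taking $\zeta=\sqrt{L/M}$ gives (3). ∎

### A.6. Upper Bounds in Theorems 5.1, 5.3(a), and 5.4

**Designs T and A.** Put $\lambda=1$ for Design T and $\lambda=2$ for Design A. By (1), the points $u_1,\dots,u_{n-1}$ grow by a factor of at least $\rho_{\min}/\lambda>1$, so their sum is $O(1)$. Also by (1), $\log(F(u)/u)\ge\log\rho-O(u)$. Hence
$$0\ge\log u_{n-1}\ge\log w+(n-2)\log(\rho/\lambda)-O(1).$$
We can therefore take $w=\Theta((\rho/\lambda)^{-M/2})$ on both sides, with at most $M/2$ slots on each. Only the central slots cause a loss. They have mass $O(w)$ and $e\le w$, so the loss is $O((\rho/\lambda)^{-M})$.

**Design B.** Take $\eta_0=\log r/r$. Then $w=\Theta(\log r/r^2)$ and $\kappa=\Theta(\log r/r)$. The number of slots is $O(r+\kappa^{-1}\log(1/w))=O(r)$, so we may take $r=\Theta(M)$.

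By Lemma 3.3, only the first slot and the ladder slots cause a loss. Each has mass $O(w)$ and $e\le w$. The loss is $O(rw^2)=O(\log^2M/M^3)$.

**Design C.** Take $n=M-1$. In the first component, $e\le|\theta-t|\le2\Delta$. A type between $0$ and $\theta_0$ has $e\le|\theta|\le\Delta$. Every other type has $e\le\Delta$ in its own margin, and it is sent to the opposite margin with probability $O(\Delta)$. The loss is $O(1/M)$. ∎

### A.7. Proof of Proposition 5.2

Let $\Delta$ be the slot width. For large $M$, a mass $\Delta/4$ of users receives times with $|t|\le\Delta/8$. In every slot, at least half of the types have $|\theta|\ge\Delta/4$. Type and time are independent given the report, and $e\ge|\theta|-|t|$. The loss is thus at least $\frac\Delta4\cdot\frac12\cdot\frac\Delta8=\Delta^2/64$. ∎

### A.8. Preliminaries for the Lower Bounds

Consider any mechanism with at most $M$ reports. Let $L\in(0,1]$ be any upper bound on its loss; it suffices to bound $L$ from below. Put $\delta=\sqrt L/\min\{a,b\}$.

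We repeatedly use an elementary fact:

> (∗) If a measure of mass $q$ on a half-line has density at most $f$, then its integral of the distance to the endpoint is at least $q^2/(2f)$.

Draw a random user, with report $m$ and assigned time $t$. Fix a side, and let $\mathbb P$ and $\mathbb E$ be conditional on the user's type lying on that side. Write $\omega_m$ for the probability of report $m$ under $\mathbb P$. Given $m$, the variables $x$ and $t$ are independent. Lemma 3.2 gives
$$\int_0^1\mathbb P(x>u\ge y)\,du=\mathbb E(x-y)_+\le\delta^2. \tag{7}$$

By the capacity constraint, $y$ has density at most $1$ on $(0,1]$. In particular $\mathbb P(y\le s)\ge s$ for $s\in[0,1]$. Since $x$ has bounded density and $\mathbb E[x;\,y=0]\le\delta^2$, fact (∗) gives
$$q:=\mathbb P(y=0)=O(\delta). \tag{8}$$

**Lemma A.1 (Balance inequality).** Suppose that $K_m\ge1/2-\eta$ for every report. For every $u\in(0,1/2)$ and every event $Q$ determined by $(x,m)$,
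$$\big(\tfrac12-u\big)\big(2u-\mathbb P(Q)\big)+\mathbb E\big[(1-u-y)_+;\,Q,\ y>u\big]\le\eta\,\mathbb P(Q)+\mathbb P(Q^c,\ y\le u)+q. \tag{9}$$

*Proof.* We have $c(0,t)/h\le y+\mathbf 1_{y=0}$. Conditional independence therefore gives
$$\mathbb E[y;Q]\ge(\tfrac12-\eta)\mathbb P(Q)-q .$$
Put $v=1-u$ and write $y=v+(y-v)_+-(v-y)_+$. Since $y$ is stochastically smaller than a uniform variable on $[0,1]$,
$$\mathbb E(y-v)_+\le\frac{u^2}2,\qquad \mathbb E[v-y;\,Q,\ y\le u]\ge vu-\frac{u^2}2-\mathbb P(Q^c,\ y\le u).$$
Combining these bounds and using $vu-u^2=2u(\frac12-u)$ gives (9). ∎

### A.9. Lower Bound below the Threshold

We prove Theorem 5.3(b), which includes the first lower bound of Theorem 5.4.

If $F(u)\ge2u$ held on $(0,1/2)$ for both sides, then $X\le1/2$ and $\rho_{\min}\ge2$. So on some side there is an interval in $(0,1/2)$ on which $(\frac12-u)(2u-F(u))$ exceeds a positive constant.

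Apply (9) with $Q=\{x\le u\}$ and $\eta$ from (3), and integrate over this interval. By (7) and (8), $\eta+\delta^2+\delta=\Omega(1)$. Since $L\le1$, it follows that $M\varepsilon+\sqrt{ML}=\Omega(1)$. Hence $\varepsilon+L=\Omega(1/M)$. ∎

### A.10. Lower Bound at the Threshold

Let $F(x)=2x$ on $[0,1/2]$, and let the mechanism be toll-free and strategyproof. Then $\eta=\Theta(\delta\sqrt M)$ in (3). We may assume $L\le M^{-2}$, since otherwise the bound already holds.

Fix $s\in[M^{-1/2},1/4]$. For large $M$ we have $q\le s/4$ and $\delta^2+qs=O(\eta s^2)$.

*Step 1: Central times go to users who are nearly on time.* For $u\le1/4$, inequality (9) with $Q=\{x\le u\}$ gives
$$\tfrac12\,\mathbb P(x\le u<y\le\tfrac14)\le2\eta u+\mathbb P(x>u\ge y)+q .$$
Integrating over $u\in(0,s)$ yields $\mathbb E[(y-x)_+;\,y\le s]\le2(\eta s^2+\delta^2+qs)$. Together with (7),
$$\mathbb E\big[|x-y|;\ y\le s\big]=O(\eta s^2).$$

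*Step 2: Their reports have small mass.* Given $(m,y)$, the variable $x$ has density at most $2/\omega_m$. Applying (∗) on both sides of $y$ gives $\mathbb E[\,|x-y|\mid m,y]\ge\omega_m/8$. Thus the event $A_s=\{s/2<y\le s\}$ satisfies $\mathbb E[\omega_m;A_s]=O(\eta s^2)$.

*Step 3: Counting reports.* On $(0,1]$, the law of $y$ falls short of Lebesgue measure by a total mass $q$. Hence $\mathbb P(A_s)\ge s/2-q\ge s/4$. By the Cauchy–Schwarz inequality,
$$\mathbb E[1/\omega_m;A_s]\ge\frac{\mathbb P(A_s)^2}{\mathbb E[\omega_m;A_s]}=\Omega(1/\eta).$$
There are $\Omega(\log M)$ dyadic values of $s$ in the range, and their events $A_s$ are disjoint. Therefore
$$M\ge\mathbb E[1/\omega_m]=\Omega(\eta^{-1}\log M).$$
Since $\eta=3\sqrt{ML}/h$, we obtain $L=\Omega(\log^2M/M^3)$. ∎

### A.11. Exponential Lower Bounds

We prove the lower bounds of Theorems 5.1 and 5.3(a). The latter includes the last case of Theorem 5.4.

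*Step 1: Choosing a side.* Attach each used report to a side containing at least half of its users. Fix a side to which at most $M/2$ reports are attached. Call these reports *own* and the others *foreign*. By symmetry, suppose it is the late side.

For a foreign report, conditional independence shows that the mass with $\theta>0,\ t>0$ is at most the mass with $\theta<0,\ t>0$. Summed over reports, the latter is $O(\delta)$ by (8) for the early side. The mass with $\theta>0,\ t\le0$ is $O(\delta)$ by (8) for the late side. Hence
$$\mathbb P(m\text{ is foreign})=O(\delta). \tag{10}$$

*Step 2: An endpoint for each report.* Put $\varphi(s)=\frac12(\delta/s)^{2/3}$. For each own report define
$$v_m=\min\{s\ge\delta:\ \mathbb P(x>s\mid m)\le\varphi(s)\}.$$
Let $Q_s$ be the event that $m$ is own and $v_m\le s$. Put $Z(s)=\mathbb P(Q_s)$. This is a right-continuous step function with at most $M/2$ jumps.

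By definition,
$$F(s)\ge\sum_{v_m\le s}\omega_m\big(1-\varphi(v_m)\big).$$
Since $\varphi(v_m)\le1/2$, this gives $Z(s)\le2F(s)=O(s)$. Grouping the $v_m$ into dyadic ranges then gives
$$\sum_{v_m\le s}\omega_m\varphi(v_m)\le\sum_{j\ge0}Z(2^{-j}s)\,\varphi(2^{-j-1}s)=O(s\varphi(s)).$$
Consequently $Z(s)\le F(s)+O(s\varphi(s))$.

*Step 3: Covering the times up to $s$.* Let $\delta\le s\le1/4$. Let $A$ be the event that $m$ is own, $v_m>s$, and $0<y\le s$. Each such report has $\mathbb P(x>s\mid m)>\varphi(s)$. By (7), conditional independence, and (∗),
$$\delta^2\ge\varphi(s)\,\mathbb E[s-y;A]\ge\varphi(s)\,\mathbb P(A)^2/2 .$$
So $\mathbb P(A)\le4s\varphi(s)$. Together with (8), (10), and $\delta\le2s\varphi(s)$, this gives
$$\mathbb P(Q_s^c,\ y\le s)=O(s\varphi(s)).$$

For any mechanism, $\mathbb P(y\le s)\ge s$ now yields $Z(s)\ge s-O(s\varphi(s))$. For a strategyproof toll-free mechanism, (9) with $Q=Q_s$ and $u=s$ yields $(1+4\eta)Z(s)\ge2s-O(s\varphi(s))$.

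Put $\lambda=1$ in the first case and $\lambda=2/(1+4\eta)$ in the second. For some constant $B$,
$$\lambda s\big(1-B\varphi(s)\big)\le Z(s)\le\rho s\big(1+Bs+B\varphi(s)\big)\qquad(\delta\le s\le\tfrac14). \tag{11}$$

In the toll-free case we have $\rho>2$, and we may assume $L\le(\rho/2)^{-M}$. Then $M\eta=O(1)$ by (3). In both cases, $\rho/\lambda$ is bounded and bounded away from $1$.

*Step 4: Counting jumps.* Choose a constant $B'\ge1$ with $B\varphi(B'\delta)\le1/2$. If $B'\delta\ge1/4$, then $L=\Omega(1)$ and we are done.

Otherwise, split $[B'\delta,1/4)$ into at most $M/2+1$ intervals $[s_i,s_{i+1})$ on which $Z$ is constant. Apply the upper bound in (11) at $s_i$, and the lower bound as $s\uparrow s_{i+1}$. This gives
$$\log\frac{s_{i+1}}{s_i}\le\log\frac\rho\lambda+O\big(s_i+\varphi(s_i)\big).$$
The error term is needed only for indices with $s_{i+1}/s_i>\rho/\lambda$. Along these indices the $s_i$ grow at least geometrically, so both $s_i$ and $\varphi(s_i)$ have bounded sums. Summing over $i$ gives
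$$\log\frac1\delta\le\frac M2\log\frac\rho\lambda+O(1).$$
Hence $L=\Omega((\rho/\lambda)^{-M})$.

With $\lambda=1$, this proves Theorem 5.1. In the toll-free case $(1+4\eta)^M=O(1)$, so $L=\Omega((\rho/2)^{-M})$. ∎
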